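# When Privacy Concerns Destroy Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker wants to hide a secret, and also has tastes that she does not mind revealing. We show that in the perception games of Gradwohl and Smorodinsky her concern for privacy can itself cause disclosure. Fix any continuous privacy cost, common to all types, that increases strictly from the prior toward each certainty and is maximal exactly at the certainties. We construct finite games in which nearly all types pool when privacy is ignored, yet with privacy concerns every equilibrium reveals the secret with probability close to one. More generally, on any compact interval of positive weights on privacy, disclosure in every equilibrium can approximate any continuous function of the weight with feasible values. These games use many actions. With two actions, two equally likely secrets and the absolute-value cost, privacy concerns can force the observer's error down by a factor of at most two, and this is tight.

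## 1 Introduction

People who fear being watched change their behavior, and one expects the change to be toward concealment. Must it be? Can a person reveal more *because* she cares about privacy? If so, how much more? Consider the following variant of the opening example of Gradwohl and Smorodinsky (2017).

**Example 1.** Alice leans left or right with equal probability, and reads one of two blogs. An observer sees her choice and assigns probability $p$ to her leaning left. This costs her $|2p-1|$. Her taste in blogs is almost unrelated to her politics:

| | left | right |
|---|---|---|
| prefers blog $a$ | 19% | 21% |
| prefers blog $b$ | 31% | 29% |

A left-leaning Alice who prefers $a$ loses $0.01$ by reading $b$. Every other type loses $2$ by switching, and so never switches.

If Alice ignores privacy, the observer guesses her politics correctly 52% of the time. Now let her take privacy into account, and suppose that $f$ of the 19 flexible percentage points read $b$. The privacy cost of $a$ exceeds that of $b$ by
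$$\frac{2+f}{40-f}-\frac{2+f}{60+f}\ \ge\ \frac1{60}\ >\ 0.01 .$$
So in the unique equilibrium all of them read $b$. The observer now guesses correctly 71% of the time, and every type of Alice is worse off.

Gradwohl and Smorodinsky introduced *perception games* to study such problems. They prove that a decision maker (DM) who wants the observer to learn nothing has a fully pooling equilibrium exactly when some action is undominated for every type. They also show that privacy concerns may fail to protect her: when material payoffs favor separation and nearly everyone is indifferent to privacy, separation can be the only equilibrium. In both results the concerned DM reveals no more than an unconcerned one would. Example 1 shows that this is not a general principle. We determine how badly it can fail.

**Our contribution.** We consider a DM who pays $\lambda$ times a cost that depends on the observer's belief about her secret. The cost is continuous and the same for all types. It increases strictly from the prior toward each certainty, and is maximal exactly at the certainties. For *every* such cost we prove the following.

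- There is a game in which one action is the favorite of all but an $\varepsilon$ fraction of the types, yet in every equilibrium the observer guesses the secret with probability at least $1-\varepsilon$. Thus the pooling theorem has no approximate version. Moreover, for any two disjoint compact sets of positive weights $\lambda$, a single game has only nearly pooling equilibria on the first and only nearly revealing equilibria on the second (Theorem 1).
- On a compact interval of positive weights, disclosure can follow any continuous function of $\lambda$ with feasible values, up to $\varepsilon$ and in all equilibria at once (Theorem 2).
- Observation can cost the DM at most $\lambda$. This bound is tight even among games in which ignoring the observer would cost her almost nothing (Corollary 1).

We also give two limits to the phenomenon, both for binary secrets. With two actions and the prior and cost of Example 1, some equilibrium leaves the observer at least half of his original error, and one half is the best constant (Theorem 3). If instead each type's cost increases with the belief in her *true* secret, then no equilibrium with common perceptions reveals more than unconcerned behavior does (Proposition 1).

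**Related literature.** The closest earlier finding is due to Cummings, Ligett, Pai and Roth (2016). In a model of targeted advertising they show that adding noise to an observed purchase can make it more informative, and that the effect of noise can be non-monotone and discontinuous. Their consumers all want to be taken for the high type, and what varies is the monitoring technology. We keep monitoring perfect and vary the wish that nothing be learned. We obtain the largest possible reversal, for a whole class of costs and in every equilibrium.

Cummings, Echenique and Wierman (2016) show that choice data say little about a privacy-aware consumer's preferences, in a model without equilibrium inference. Frankel and Kartik (2019) show that higher stakes in a signaling game can shift information from one dimension of the type to another.

Our construction can also be read as a model of segregation in the tradition of Schelling (1971). Pancs and Vriend (2007) show that best-response dynamics can segregate agents who prefer integration. Integration in equilibrium on graphs is studied by Agarwal et al. (2020), and for agents who prefer mixed neighborhoods by Bilò et al. (2022) and Friedrich et al. (2023). In those models each location holds one agent. Here there are no capacity constraints, and nearly everyone has the same favorite location.

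The proof borrows three ideas. Departures are arranged in a ladder that a small push sets off, as in Granovetter (1978). Posteriors drift outward and jump only to beliefs of about equal cost, as in the "pure accumulation" process of Zhong (2017). Small payoff shocks remove ties, as in Harsanyi (1973). The main work is to nest the ladders so that no equilibrium stops halfway.

**Organization.** Section 2 presents the model. Section 3 contains the results on pooling, revealed preferences and welfare, followed by the two limits. Section 4 concludes. Theorem 1 is proved in the Appendix.

## 2 Perception Games with a Secret

A *perception game* $(T,A,\beta,u)$ has a finite type set $T$, a finite action set $A$, a prior $\beta\in\Delta(T)$, and a utility $u(t,a,\mu)$. Here $\mu\in\Delta(T)$ is the belief that the DM ascribes to the observer. A strategy gives each type a distribution $\sigma_t$ over actions. A perception gives each type a belief $\tau_t(a)$ for each action.

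The pair $(\sigma,\tau)$ is a *perception equilibrium* if two conditions hold. First, $\tau_t(a)$ is the Bayesian posterior whenever $a$ has positive probability. Second, each $\sigma_t$ is supported on maximizers of $u(t,a,\tau_t(a))$. An equilibrium exists whenever $u$ is continuous in $\mu$ (Gradwohl and Smorodinsky, 2017, Proposition 1).

### 2.1 Secrets and costs

Fix a finite set $S$ of at least two *secrets* and a full-support prior $\pi\in\Delta(S)$. Let $\chi_s$ be the Dirac measure on $s$.

**Assumption 1.** The privacy cost $c:\Delta(S)\to[0,1]$ is continuous and satisfies:

1. $c(\pi)=0$;
2. $c(\nu)=1$ if and only if $\nu$ is a Dirac measure;
3. for each $s$, the function $\theta\mapsto c((1-\theta)\pi+\theta\chi_s)$ is strictly increasing on $[0,1]$.

The cost in Example 1 qualifies. So do total variation distance and relative entropy from a uniform prior, once normalized.

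**Definition 1.** An *environment* consists of finite sets $T$ and $A$, a secret $s(t)$ for each type, a prior $\beta$ under which the secret has distribution $\pi$, and material payoffs $v(t,a)$. We require each type to have a unique *favorite* action, the maximizer of $v(t,\cdot)$. At *weight* $\lambda\ge0$ the environment defines the perception game with
$$u(t,a,\mu)=v(t,a)-\lambda\,c(\mu_S),$$
where $\mu_S$ is the distribution of the secret under $\mu$.

For every type, the prior is a best belief and being identified is a worst one. So the DM is both *anonymity-seeking* and *identification-averse* in the sense of Gradwohl and Smorodinsky.

### 2.2 Disclosure

Let $P(s,a)$ be the joint distribution of secret and action under a strategy $\sigma$. We measure disclosure by the probability that the observer guesses the secret:
$$\mathrm{Dis}(\sigma)=\sum_a\max_s P(s,a).$$
This lies between $\pi_{\max}=\max_s\pi(s)$ and $1$. If one action has probability at least $1-\varepsilon$, then $\mathrm{Dis}(\sigma)\le\pi_{\max}+\varepsilon$.

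In the *naive strategy* $\sigma^0$ every type plays her favorite action. It is the only equilibrium strategy at weight $0$.

## 3 Privacy Concerns and Disclosure

### 3.1 Disclosure and pooling

If all types share a favorite action, pooling on it is an equilibrium at every weight. Our main result shows that nothing of this survives when an arbitrarily small fraction of types is exempted.

**Theorem 1.** *Let $c$ satisfy Assumption 1, let $\varepsilon>0$, and let $\Lambda_0,\Lambda_1\subset(0,\infty)$ be disjoint compact sets. There is an environment with an action $a^*$ such that:*

1. *$a^*$ is the DM's favorite with probability at least $1-\varepsilon$;*
2. *at every weight in $\Lambda_0\cup\{0\}$, every perception equilibrium plays $a^*$ with probability at least $1-\varepsilon$;*
3. *at every weight in $\Lambda_1$, every perception equilibrium has disclosure at least $1-\varepsilon$.*

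*At all these weights, every action has positive probability in every equilibrium.*

The last statement means that off-path perceptions play no role, so no restriction on them can change the conclusion. Note also that all types care equally about privacy, and that material payoffs favor pooling.

The idea of the proof is as follows. An audience that leans toward secret $s$ consists of a pure-$s$ core and a balanced crowd. When a thin tranche of the crowd leaves, the cost of the action rises. Being balanced, the tranche can be split into $|S|$ new audiences, each leaning toward a different secret. We give these audiences their own actions, at a cost slightly above the cost they leave behind. Then nobody leaves.

Now add a tiny group of pure-$s$ types, which we call a *key*. The key reverses the comparison for every tranche in turn, so the original audience unravels until it is nearly pure. Each new audience has its own key, and the process repeats down a tree.

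The difficulty is to exclude other equilibria. A new audience might unravel before most of it has arrived, and its high cost would then block the rest. It might also attract an unrepresentative sample of its intended members. We prevent the first by making each key the last to arrive. We prevent the second with taste shocks that are independent of the secret. Finally, small auxiliary groups send a key to the root when $\lambda\in\Lambda_1$ and withhold it when $\lambda\in\Lambda_0$. The formal proof is in the Appendix.

### 3.2 Disclosure and revealed preferences

Gradwohl and Smorodinsky argue that extensive disclosure need not mean that privacy concerns are absent. One might still hope to read a *rise* in disclosure as a *fall* in concern. Theorem 1 rules this out: take $\Lambda_0=\{1\}$ and $\Lambda_1=\{1+\varepsilon\}$. In fact, knowing the cost function places essentially no restriction on how disclosure responds to the weight.

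**Theorem 2.** *Let $c$ satisfy Assumption 1, let $I\subset(0,\infty)$ be a compact interval, let $g:I\to[\pi_{\max},1]$ be continuous, and let $\varepsilon>0$. There is an environment in which, for every $\lambda\in I$, every perception equilibrium at weight $\lambda$ has disclosure within $\varepsilon$ of $g(\lambda)$.*

**Proof.** Write $g=\pi_{\max}+(1-\pi_{\max})\hat g$ and fix an integer $n\ge2/\varepsilon$. For $i=1,\dots,n$, apply Theorem 1 with accuracy $\varepsilon/2$ and
$$\Lambda_0=\{\lambda\in I:\hat g(\lambda)\le (i-1)/n\},\qquad \Lambda_1=\{\lambda\in I:\hat g(\lambda)\ge i/n\}.$$
Take the disjoint union of the $n$ environments, each with probability $1/n$. Give each type a payoff from the other environments' actions so low that she never plays them at weights in $I$.

An equilibrium of the union restricts to an equilibrium of each part, and its disclosure is the average of theirs. Parts with $i\le n\hat g(\lambda)$ have disclosure within $\varepsilon/2$ of $1$. Parts with $i\ge n\hat g(\lambda)+1$ have disclosure within $\varepsilon/2$ of $\pi_{\max}$. At most one part remains, and its disclosure lies in $[\pi_{\max},1]$. The average is therefore within $\varepsilon/2+1/n\le\varepsilon$ of $g(\lambda)$. ∎

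### 3.3 Disclosure and welfare

Legislation that hides the action gives the DM expected utility $V^*=\mathbb E\max_a v(t,a)$. Gradwohl and Smorodinsky observe that such legislation weakly benefits a single anonymity-seeking DM. In our setting the benefit is at most $\lambda$, since each type can always play her favorite. One might expect a much smaller benefit when favorites reveal almost nothing, but no better bound holds.

**Corollary 1.** *Let $c$ satisfy Assumption 1 and let $\lambda,\varepsilon>0$. There is an environment in which, at weight $\lambda$, the naive strategy with Bayesian perceptions yields at least $V^*-\varepsilon\lambda$, while every perception equilibrium yields at most $V^*-(1-\varepsilon)\lambda$.*

**Proof.** Apply Theorem 1 with $\Lambda_1=\{\lambda\}$ and accuracy $\varepsilon'\to0$. Under the naive strategy, the probability of $a^*$ tends to $1$ and its posterior over secrets tends to $\pi$. So the expected value of $c$ tends to $0$.

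In equilibrium the posterior $\nu$ satisfies $\mathbb E[1-\max_s\nu(s)]\le\varepsilon'$. By Markov's inequality and continuity, the expected value of $c$ tends to $1$, uniformly over equilibria. The expected material payoff never exceeds $V^*$. ∎

### 3.4 Two limits

Our construction uses many actions. With only two, Example 1 is close to the worst case.

**Theorem 3.** *Let $S=\{\ell,r\}$, let $\pi$ be uniform, and let $c(\nu)=|2\nu(\ell)-1|$.*

1. *In every environment with two actions, and at every weight, some perception equilibrium has disclosure at most $(1+\mathrm{Dis}(\sigma^0))/2$.*
2. *For all $d_0\in(1/2,1)$ and $\lambda,\varepsilon>0$, there is an environment with two actions and $\mathrm{Dis}(\sigma^0)=d_0$ whose unique equilibrium at weight $\lambda$ has disclosure at least $(1+d_0)/2-\varepsilon$.*

The reason is that the more popular of two actions is always the more private one.

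**Proof.** Under any strategy both actions have the same imbalance $\Delta=|P(\ell,a)-P(r,a)|$. Disclosure equals $1/2+\Delta$, and an action of probability $m>0$ has cost $\Delta/m$. Let $\Delta_0$ be the imbalance under $\sigma^0$.

For the first part, name the actions $a$ and $b$ so that $b$ has naive probability at least $1/2$. For each type whose favorite is $b$, lower the payoff from $a$ by more than $\lambda$. Take an equilibrium of the modified game. These types play $b$, so $b$ has probability at least $1/2$. Hence either $b$ costs no more than $a$, or $a$ is unplayed and $b$ costs nothing. In both cases $b$ remains optimal for them under the original payoffs, so we have an equilibrium of the original game.

Action $b$ retains its whole naive audience. The observer therefore errs with probability at least
$$\min\{P(\ell,b),P(r,b)\}\ \ge\ \frac{1/2-\Delta_0}{2}\ =\ \frac{1-\mathrm{Dis}(\sigma^0)}2 .$$

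For the second part, let $\Delta_0=d_0-1/2$ and take $m\in(\Delta_0,1/2)$. Let $a$ be the favorite of a left type of probability $(m-\Delta_0)/2$ and a right type of probability $(m+\Delta_0)/2$. The remaining types favor $b$. The first type loses a positive amount less than $\lambda\Delta_0\big(\frac1m-\frac1{1-m}\big)$ by switching. All others lose more than $\lambda$.

If probability $f$ switches, the cost of $a$ exceeds that of $b$ by
$$(\Delta_0+f)\Big(\frac1{m-f}-\frac1{1-m+f}\Big)\ \ge\ \Delta_0\Big(\frac1m-\frac1{1-m}\Big).$$
So the first type always switches. Disclosure is $(1+m+\Delta_0)/2$, which tends to $(1+d_0)/2$ as $m\to1/2$. ∎

The second limit concerns preferences. Under Assumption 1 a type dislikes a confident observer even when he is wrong. With two secrets, a DM who only fears being found out behaves differently.

**Proposition 1.** *Let $S=\{\ell,r\}$ and $u(t,a,\mu)=v(t,a)-w_t\big(\mu_S(s(t))\big)$, where each $w_t$ is nondecreasing and each type has a unique favorite. Consider any perception equilibrium in which all types hold the same perception. The naive action is at least as informative about the secret as the equilibrium action, in the sense of Blackwell.*

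**Proof.** Let $p_a$ be the probability of $\ell$ under the common perception at $a$. A type leaves her favorite only for a strictly lower cost. So left types move only to actions with lower $p_a$, and right types only to actions with higher $p_a$.

Fix $\theta\in[0,1]$ and let $A_\theta=\{a:p_a>\theta\}$. Write $P^0$ and $P$ for the naive and equilibrium distributions. Then $P^0(\ell,A_\theta)\ge P(\ell,A_\theta)$ and $P^0(r,A_\theta)\le P(r,A_\theta)$. The corresponding posteriors $p^0$ and $p$ satisfy
$$\begin{aligned}\mathbb E(p^0-\theta)^+&\ge(1-\theta)P^0(\ell,A_\theta)-\theta P^0(r,A_\theta)\\&\ge(1-\theta)P(\ell,A_\theta)-\theta P(r,A_\theta)=\mathbb E(p-\theta)^+ .\end{aligned}$$
They have the same mean, so $p^0$ is a mean-preserving spread of $p$. This is Blackwell's (1953) criterion. ∎

## 4 Concluding Remarks

A DM who moves to a less revealing action changes what both actions reveal about her other types. We have shown that this externality can consume nearly all of the privacy she would have had by not trying.

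### 4.1 What the construction needs

The construction relies on tastes that affect material payoffs but are not themselves protected. Our games therefore fall under the general definitions of Gradwohl and Smorodinsky, but outside the special case in their Section 3.2, where material payoffs depend only on the protected trait. A small share of our types also have tastes so strong that they never change their action.

The construction does not rely on exact ties. The proof gives the bounds of Theorem 1 with strict inequality, and keeps the probability of every action bounded away from zero. Equilibria of nearby games therefore converge to equilibria of ours. So the bounds survive all sufficiently small uniform perturbations of the utility function, including type-dependent ones.

### 4.2 How many actions?

We have not tried to economize on actions or types. Theorem 3 shows that, for the cost of Example 1, two actions cannot force disclosure from near $1/2$ to near $1$. We do not know whether some fixed number of actions can.

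## Appendix: Proof of Theorem 1

Enlarging the sets if necessary, assume that $\Lambda_0$ and $\Lambda_1$ are nonempty. Let $\Lambda=\Lambda_0\cup\Lambda_1$, with minimum $\underline\lambda$ and maximum $\bar\lambda$.

A *mass vector* is an element $m\in\mathbb R_+^S$. Its *size* $|m|$ is its $\ell_1$ norm, and for $m\neq0$ we write $c(m)=c(m/|m|)$. It is *balanced* if it is a multiple of $\pi$. By Assumption 1, for each $s\in S$ and $x\in(0,1]$ there is a unique vector
$$B_s(x)=\chi_s+\psi_s(x)\pi,\qquad \psi_s(x)\ge0,$$
whose cost is $x$. The function $\psi_s$ is continuous and strictly decreasing, with $\psi_s(1)=0$ and $\psi_s(x)\to\infty$ as $x\to0$. We use three facts.

**(C1)** For fixed $s$, the cost of a positive combination of vectors $B_s(x)$ lies between the least and greatest $x$ used. For $x<1$, the cost of $B_s(x)+\kappa\chi_s$ is strictly increasing in $\kappa\geq 0$.

**(C2)** For every $y\in(0,1]$, every nonzero balanced vector equals $\sum_sM_sB_s(y)$ for some $M_s>0$. This holds because $\sum_s\pi(s)B_s(y)$ is balanced.

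**(C3)** For every $\gamma>0$ there is $\eta\in(0,1)$ such that $|c(m')-c(m)|\le\gamma$ for all mass vectors with $m\ne0$ and $|m'-m|\le\eta|m|$. This is uniform continuity.

### A.1 From continuous tastes to finite games

A *population* consists of a finite set of actions and finitely many *groups*. A group $g$ has a nonzero mass vector $m_g$ and a nonempty *menu* of actions. It has continuous payoffs $v_g(\xi,a)$ for actions $a$ on the menu. The *taste* $\xi$ is uniform on $[0,1]$ and independent of the secret. We require that:

- the payoff difference between any two actions on a menu is strictly monotone in $\xi$;
- every action has *residents*, a group whose menu is that action alone, with payoff $0$;
- the total mass vector is balanced.

Fix $\lambda$ and a vector of costs $p\in[0,1]^A$. In each group, all but finitely many tastes have a unique maximizer of $v_g(\xi,a)-\lambda p_a$ on the menu. Let $m_a(p,\lambda)$ be the total mass vector that chooses $a$. Call $p$ a *steady state* at $\lambda$ if $p_a=c(m_a(p,\lambda))$ for all $a$.

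Define a finite game $E_N$ as follows. Its types are the triples $(g,i,s)$ with $1\le i\le N$ and $m_g(s)>0$. Such a type has secret $s$ and mass $m_g(s)/N$, and the prior is proportional to mass. Her material payoff is $v_g(i/N,a)$ on the menu and $-K$ off it, where $K>\bar\lambda+\max_{g,\xi,a}|v_g(\xi,a)|$.

At weights up to $\bar\lambda$ no type leaves her menu. Because of the residents, every action is then played with positive probability.

**Lemma 1.** *Let $\Lambda'\subseteq\Lambda$ be compact. Let $U$ be an open set that contains $(m_a(p,\lambda))_a$ for every $\lambda\in\Lambda'$ and every steady state $p$ at $\lambda$. For all large $N$, the mass vectors of every perception equilibrium of $E_N$, at every weight in $\Lambda'$, lie in $U$.*

**Proof.** Otherwise there are equilibria $\sigma^N$ for arbitrarily large $N$, at weights $\lambda_N\in\Lambda'$, with mass vectors $m^N\notin U$. All perceptions are Bayesian, so each type optimizes against the costs $p^N_a=c(m^N_a)$. Pass to a subsequence with $\lambda_N\to\lambda$ and $p^N\to p$. We have
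$$m_a^N(s)=\sum_g m_g(s)\int_0^1\sigma^N_{(g,\lceil N\xi\rceil,s)}(a)\,d\xi .$$
If taste $\xi$ has a unique best action at $(p,\lambda)$, then type $(g,\lceil N\xi\rceil,s)$ plays that action for all large $N$. By bounded convergence, $m_a^N\to m_a(p,\lambda)$. These limits are nonzero, so continuity of $c$ shows that $p$ is a steady state at $\lambda$. Hence $m^N\in U$ for large $N$, a contradiction. ∎

It remains to build a population with suitable steady states. Fix $\delta\in(0,1/4)$, to be chosen at the end, and let $\bar z=1-\delta$. Fix a secret $s_0$, and choose $z_0\in(0,\bar z)$ so small that
$$M_0:=\frac1{1+\psi_{s_0}(z_0)}\le\delta .$$

### A.2 Switches

Choose $d>0$ smaller than both $\underline\lambda$ and half the distance between $\Lambda_0$ and $\Lambda_1$. The open $d$-neighborhood of $\Lambda_1$ is a union of finitely many disjoint open intervals $I_1,\dots,I_n$. They avoid $\Lambda_0$. Their endpoints are positive and at distance at least $d$ from $\Lambda$.

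For each endpoint $\lambda^*$ of each interval we build a *switch*. Let $q=0$ for a left endpoint and $q=1$ for a right endpoint. Put $z^-=z_0/4$ and $z^+=1-\delta/2$, and choose $\alpha>0$ with
$$2\bar\lambda\alpha<d\cdot\min\{z^-,\,1-z^+\}.\tag{1}$$
In particular, $\alpha<\min\{z^-,1-z^+\}$.

The switch has two actions, $H$ and $H'$, and three groups.

- The residents of $H$ have mass vector $B_{s_0}(z^+)$.
- A *ladder* has menu $\{H,H'\}$ and mass vector $L\pi$, where $L=\psi_{s_0}(z^-)-\psi_{s_0}(z^+)$. Let $F(\xi)=c(B_{s_0}(z^+)+\xi L\pi)$, which decreases strictly from $z^+$ to $z^-$. The ladder's payoff is $\lambda^*(F(\xi)-q)$ at $H$ and $0$ at $H'$.
- The residents of $H'$ are a multiple of $\pi$ if $q=0$, and of $\chi_{s_0}$ if $q=1$. The multiple is so large that the cost of $H'$ is within $\alpha$ of $q$, however much of the ladder is there.

Scale all these masses down so that the $2n$ switches have total size at most $\delta$. By (C3) there is $k_0>0$ such that, in each switch, extra mass of size at most $k_0$ changes the cost of $H$ by at most $\alpha$. Only one further group, of size at most $k_0$, will have $H$ on its menu. None will have $H'$.

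Call a switch *high* if $p_H>\bar z$, and *low* if $p_H<z_0/2$.

**Lemma 2.** *Consider a steady state at $\lambda\in\Lambda$. If $\lambda\in I_i$, both switches of $I_i$ are high. Otherwise one of them is low.*

**Proof.** The ladder's tastes that choose $H$ form an initial interval, say of length $f$. Thus $|p_H-F(f)|\le\alpha$. The gain of taste $f$ from choosing $H$ over $H'$ is
$$\lambda^*(F(f)-q)-\lambda(p_H-p_{H'}),$$
which is within $2\bar\lambda\alpha$ of $(\lambda^*-\lambda)(F(f)-q)$. By (1), the gain has the same strict sign as this product.

If the gain is positive, continuity in $\xi$ forces $f=1$, and the switch is low. If it is negative, then $f=0$, and the switch is high. So a switch with $q=0$ is high for $\lambda>\lambda^*$ and low for $\lambda<\lambda^*$. For $q=1$ the reverse holds. ∎

### A.3 The tree

Let $\zeta=1/(1+\max_s\psi_s(z_0))$, and fix an integer $D\ge1$ with $(1-\zeta)^D\le\delta$. We build a finite rooted tree whose nodes are new actions. Each node has a *color* $s\in S$, a *level* $z\in[z_0,1)$, a *scale* $M>0$ and a *tolerance* $\omega>0$. The root $a^*$ has depth $0$, color $s_0$, level $z_0$, scale $M_0$ and tolerance
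$$\omega_0=\min\{k_0,\ z_0/4,\ \delta/(n+2)\}.$$

Consider a node with data $(s,z,M,\omega)$, and write $Q(x)=MB_s(x)$. Note that $|Q(x)|\ge M$.

If $z\ge\bar z$ or the depth is $D$, the node is a *leaf*. It has a group of *natives* with mass vector $Q(z)$. Its residents are the multiple of $Q(z)$ of size $\omega$.

Otherwise the node is *internal*. Its natives have mass vector $Q(\bar z)$. It also has a *key*, a group with mass vector $\omega\chi_s$. The root has $n$ such keys, one for each interval $I_i$. Make the following choices in order.

1. By (C1) and compactness, choose $\gamma\in(0,\omega]$ such that
$$c(Q(x)+\omega\chi_s)\ge x+3\gamma\quad\text{for all }x\in[z,\bar z].\tag{2}$$
2. Let $\eta$ be given by (C3) for accuracy $\gamma/2$.
3. Let the residents' mass vector $R$ be the multiple of $Q(z)$ of size $\min\{\omega,\eta M/3\}$.
4. Choose a grid $x_j=z+jh$, for $0\le j\le J$, with $x_J=\bar z$ and $h\le\gamma/2$. Make it so fine that each *tranche* $Q(x_{j-1})-Q(x_j)$ has size at most $\eta M/3$.
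5. Let $y_j=x_j+\gamma$, which is below $1$ by (2). Tranche $j$ is balanced, so by (C2) it equals $\sum_{s'}M_{j,s'}B_{s'}(y_j)$. For each $j\ge1$ and $s'\in S$, create a child with color $s'$, level $y_j$ and scale $M_{j,s'}$.
6. Give all children the same tolerance $\omega'<h/3$, so small that their tolerances sum to at most $\eta|R|/3$.

The *members* of a node are its natives together with the natives of all its descendants. By induction from the leaves, their total mass vector is $Q(z)$. In particular, the root's members have total size $1$. We identify tranche $j$ with the members of the children created for it.

The menus and payoffs are as follows.

- The natives of a node may choose any node on the path from the root to their own node. Their payoff at depth $k$ is $-k\rho(1+\xi)$.
- The key of an internal node other than the root may choose the node's parent, with payoff $0$, or the node itself, with payoff $-3\rho(1+\xi)$.
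- The $i$th key of the root may choose the root, with payoff $0$. It may also choose the $H$ actions of the two switches of $I_i$, with payoffs $-\rho(1+\xi)$ and $-2\rho(1+\xi)$.

We choose $\rho>0$ last, so that
$$4\rho<\underline\lambda\,\omega\ \text{ for the tolerance $\omega$ of every node},\qquad 6D^2\rho\le\underline\lambda\,\delta.\tag{3}$$

Finally we balance the population. The tolerances of a node's children sum to at most a third of its own. So the keys and residents of the tree have total size at most $(n+2)\omega_0\le\delta$. The total mass vector so far is therefore $(1-M_0)\pi+X$, with $X\ge0$ and $|X|\le3\delta$.

Add one more action, which is on no existing menu. Give it residents $(4\delta/\pi_{\min})\pi-X$, where $\pi_{\min}=\min_s\pi(s)$. The total mass vector is now balanced, and its size $C$ is at most $1+4\delta/\pi_{\min}$.

All requirements of Section A.1 hold. Every type of $E_N$ has a unique favorite, so $E_N$ is an environment. The favorite of every member of the root is $a^*$.

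### A.4 Behavior at a node

**Lemma 3.** *Consider a steady state $p$ at $\lambda\in\Lambda$, and a node $a$ with level $z$ and tolerance $\omega$.*

1. *The cost of $a$, and of each of its descendants, is at least $z-\omega$.*
2. *If no mass from $a$'s own keys chooses $a$, then $p_a\le z+\omega$, and no member of $a$ chooses a proper descendant of $a$.*
3. *If $a$ has a parent $\hat a$ and $p_{\hat a}>z+2\omega$, then no member of $a$ chooses $\hat a$.*
4. *Suppose $a$ is internal, all its members strictly prefer it to each proper ancestor, and an entire key of $a$ chooses $a$. Then $p_a\ge\bar z$.*

**Proof.** We first show that part 2 implies part 3. If some mass from $a$'s key chooses $a$, then $\lambda(p_{\hat a}-p_a)\ge3\rho$. If none does, part 2 and (3) give $\lambda(p_{\hat a}-p_a)>\lambda\omega>4\rho$. A member's material loss from choosing $a$ over $\hat a$ is at most $2\rho$. In both cases she strictly prefers $a$.

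We prove the other parts by induction from the leaves. A leaf is chosen only by its residents and a fraction of its natives. Both have the composition of $Q(z)$, so $p_a=z$, and parts 1 and 2 hold.

Now let $a$ be internal, with the notation of Section A.3. Call tranche $i$ *held* if $p_a<y_i-\omega'$, and *gone* if $p_a>y_i+2\omega'$. By part 1 for the children, a held tranche strictly prefers $a$ to every deeper node on its menus. By part 3 for the children, nobody in a gone tranche chooses $a$.

The gone tranches are $1,\dots,j$ for some $j\in\{0,\dots,J\}$. If $j<J$, then
$$p_a\le y_{j+1}+2\omega'<x_j+2\gamma.\tag{4}$$
Since $3\omega'<h$, every tranche after $j+1$ is held.

All members of $a$ have the same payoffs on the path from the root to $a$. So the set of tastes that strictly prefer $a$ to all its proper ancestors is the same in every member group. Let $\varphi$ be its measure, with $\varphi=1$ at the root.

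Exactly a fraction $\varphi$ of the natives, and of each group in a held tranche, chooses $a$. At most a fraction $\varphi$ of each group in tranche $j+1$ does. The only other groups that can choose $a$ are its residents, its own keys, and its children's keys. The last have total size at most $\eta|R|/3$. Let $\kappa$ be the mass from $a$'s own keys that chooses $a$. Then
$$m_a=R+\varphi Q(x_j)+\kappa\chi_s+e,\qquad |e|\le\frac{\eta\,(\varphi M+|R|)}3 .\tag{5}$$
The vector $m^\circ=R+\varphi Q(x_j)+\kappa\chi_s$ has size at least $|R|+\varphi M$. By the choice of $\eta$,
$$|p_a-c(m^\circ)|\le\gamma/2.$$

*Part 1.* By (C1), $c(m^\circ)\ge z$, so $p_a\ge z-\omega$. By induction, every proper descendant has cost at least $y_1-\omega'>z$.

*Part 2.* If $\kappa=0$, then (C1) gives $p_a\le x_j+\gamma/2$. If $j\ge1$, this contradicts $p_a>y_j=x_j+\gamma$. So $j=0$, and $p_a\le z+\gamma/2<y_1-\omega'$. Thus $p_a\le z+\omega$ and every tranche is held.

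*Part 4.* Here $\varphi=1$ and $\kappa\ge\omega$. By (5), the distance from $m_a$ to $Q(x_j)+\kappa\chi_s$ is at most
$$|R|+\eta(M+|R|)/3\le\eta M.$$
By the choice of $\eta$, together with (C1) and (2), we get $p_a\ge x_j+5\gamma/2$. This contradicts (4) unless $j=J$. Hence $p_a\ge x_J=\bar z$. ∎

### A.5 Completing the proof

*Weights in $\Lambda_0$.* Consider any steady state. Lemma 3(1) gives $p_{a^*}\ge3z_0/4$. By Lemma 2, each key of the root has a low switch on its menu. Choosing it instead of the root saves more than $\lambda z_0/4$, which exceeds $4\rho$ by (3). The material loss is at most $4\rho$.

So none of the root's own keys chooses the root. By Lemma 3(2), all of the root's members choose it. Thus $a^*$ receives a share of at least $1/C$ of the population.

*Weights in $\Lambda_1$.* Consider any steady state. By Lemma 2, both switches of some key of the root are high. If $p_{a^*}<\bar z$, that entire key chooses the root, contradicting Lemma 3(4). So $p_{a^*}\ge\bar z$.

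We claim that every internal node $a$ of depth $k$ has $p_a\ge\bar z-k\delta/D$. Otherwise, take a counterexample of least depth. Its cost is below that of each proper ancestor by more than $\delta/D$. By (3), this saving is worth more than $6D\rho$. The material loss is at most $2D\rho$ for a member and at most $6\rho$ for the key. So Lemma 3(4) applies and gives $p_a\ge\bar z$, a contradiction.

A leaf of depth less than $D$ has cost equal to its level, which is at least $\bar z$. Hence every node of depth less than $D$ has cost at least $1-2\delta$.

The natives of each node make up at least a fraction $\zeta$ of its members. So the natives of depth-$D$ nodes have total size at most $(1-\zeta)^D\le\delta$. The other natives have total size at least $1-\delta$, and they choose nodes of depth less than $D$. Define
$$\iota(\delta)=\min\{\max_s\nu(s):\ c(\nu)\ge1-2\delta\}.$$
We obtain
$$\frac1C\sum_a\max_s m_a(s)\ \ge\ \frac{(1-\delta)\,\iota(\delta)}{C}.$$

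By compactness and Assumption 1(2), $\iota(\delta)\to1$ as $\delta\to0$. Choose $\delta$ so that
$$\frac{(1-\delta)\,\iota(\delta)}{1+4\delta/\pi_{\min}}>1-\varepsilon.$$
Then $a^*$ has a share above $1-\varepsilon$ in every steady state on $\Lambda_0$, and disclosure is above $1-\varepsilon$ in every steady state on $\Lambda_1$. Both are open conditions on the mass vectors. By Lemma 1, applied to each of the two sets, they hold in every perception equilibrium of $E_N$ for large $N$.

Finally, the root's members have probability $1/C>1-\varepsilon$ and their favorite is $a^*$. This gives the first statement of the theorem and the case of weight $0$. ∎
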